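\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Remark}{Remark}[section]
\def\P{\mathbb P}\def\Q{\mathbb Q}\def\E{\mathbb E}\def\R{\mathbb R}\def\G{\mathbb G}
\def\Gc{\mathcal G}\def\Kc{\mathcal K}\def\Cc{\mathcal C}\def\Ec{\mathcal E}
\def\Ac{\mathcal A}\def\Lc{\mathcal L}\def\eps{\varepsilon}\def\1{\mathbf 1}

\begin{document}
\title{A Sharp Leverage Bound for Power Utility in a Nondegenerate Factor Model with Defaults under Full/Partial Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

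\begin{abstract}
We study the maximization of expected power utility in a market whose assets jump at default times and remain traded afterwards. Volatilities and jump sizes are constant and nondegenerate. Drifts and default intensities are bounded, and the intensities are bounded away from zero. They may depend in any measurable way on time, prices, defaults, an unobserved parameter and an unobserved factor. This factor has a bounded drift and a Brownian noise of its own, and it may be correlated with the prices. We prove that the optimal proportions of wealth never exceed $C\log^2(e+T)$, where $T$ is the horizon and $C$ depends neither on the prior nor on the dimension of the hidden factor. We also show that the order $\log^2T$ is attained. In this model, the approximation of the value function by bounded strategies, due to Lim and Quenez, is therefore exact from a bound of order $\log^2T$ onwards. The logarithm disappears when the coefficients depend only on time, the parameter and the defaults. If the factor has no noise of its own, the optimal strategy can be unbounded.
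\end{abstract}

\section{Introduction}

A basic question about an optimal portfolio is how large it can be. For the logarithmic utility function, the answer can be read from the current drifts and default intensities. An investor with a power utility function also hedges against changes in future opportunities, and, if these are hidden, against changes in his own beliefs. His strategy is then known only through the martingale part of a backward stochastic differential equation (BSDE). Lim and Quenez \cite{LQ} study this problem in a default model, under full and partial information. They identify the value function $J$ as the minimal solution of a BSDE. In order to compute it, they show that $J=\lim_kJ^k$, where $J^k$ is the value over strategies bounded by $k$ and solves a Lipschitz BSDE. They do not determine how large $k$ must be, or whether the optimal strategy is bounded at all. We answer these two questions for a large class of factor models.

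Under full information, the BSDE approach is developed by Hu \emph{et al.} \cite{HIM} in a Brownian filtration, by Jiao and Pham \cite{JP} with a default, and by Nutz \cite{Nutz} for semimartingales. It gives integral estimates of the strategy. Pointwise estimates for quadratic BSDEs are obtained by Briand and Elie \cite{BE} and by Cheridito and Nam \cite{CN} from bounds on the Malliavin derivatives of the data. Sun \emph{et al.} \cite{SWY} obtain bounded strategies in a contagion model with finitely many observed regimes.

Under partial information, Lakner \cite{Lak} treats a hidden drift by martingale methods. Kuwana \cite{Kuw} shows that replacing the drift by its filter is correct only for the logarithmic utility function. The closest bounds that we know are those of B\"auerle and Rieder \cite{RB,BR}. They compare the optimal strategy with fully informed strategies when the hidden state takes finitely many values and is independent of the noise. Capponi \emph{et al.} \cite{CFP} and Bo \emph{et al.} \cite{BLY} solve default models driven by a hidden finite Markov chain. For a general hidden factor, the filter is infinite dimensional and the Bellman equation is degenerate, so that parabolic regularity theory does not apply.

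We take constant nondegenerate volatilities and jump sizes, which is more restrictive than \cite{LQ}. On the other hand, we allow several assets, several defaults with contagion, and every exponent $\gamma<1$, $\gamma\ne0$. The drifts and the logarithms of the intensities need only be bounded and measurable. The hidden factor may be correlated with the prices and react to them, provided that it keeps a Brownian noise of its own. Our main result, Theorem \ref{main}, is the estimate
\[
|\hat\pi_t|\le C\log^2(e+T-t),
\]
uniformly in the prior and in the dimension of the hidden factor. To our knowledge, even boundedness for a fixed horizon is new in this generality. Theorem \ref{sharp} shows that the order $\log^2T$ is attained under full information, with one asset and, if $\gamma<0$, one additional observed factor. Thus learning does not increase the order of the largest possible position.

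The proof starts from the entropy representation of risk-sensitive control (see Dai Pra \emph{et al.} \cite{DMR}), in which an auxiliary player changes the drifts and the intensities. We modify the paths chosen by this player. The resulting loss of information is controlled by the inequality of Barron and Cover \cite{BC}. On long intervals, the comparison of successive time scales and the example with a moving boundary are inspired by Khanin \emph{et al.} \cite{KKS}. These authors found a sharp logarithmic bound for the velocity of deterministic minimizers in a bounded time-dependent potential. Here the drifts act as a potential proportional to the velocity, which produces the square of the logarithm. On short intervals, we adapt the classical method of freezing the coefficients.

The paper proceeds as follows. Section 2 presents the model. Section 3 collects what we need about the logarithmic utility function. Section 4 treats the power utility function and states the bound. Section 5 shows that it is sharp. The longer proofs are in the appendices.

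\section{The model}

We fix a horizon $T$ and a filtered probability space satisfying the usual conditions. It carries a Brownian motion $(W,B)$ with values in $\R^d\times\R^n$ and the indicators $N=(N^1,\dots,N^m)$ of $m$ default times, without common jumps. It also carries a parameter $\Theta$, with values in a Polish space and measurable at time $0$. An observed process $Y$ and a hidden factor $\zeta$ satisfy
\begin{equation}\label{model}
dY_t=\theta(t,\Theta,\zeta_t,Y_t,N_t)\,dt+dW_t,\qquad
d\zeta_t=b(t,\Theta,\zeta_t,Y_t,N_t)\,dt+dB_t .
\end{equation}
Here $Y_0$ and $N_0$ are deterministic, and the law of $(\Theta,\zeta_0)$ is arbitrary. The name $j$ is \emph{alive} as long as $N^j=0$, and it then has default intensity $\lambda^j(t,\Theta,\zeta_t,Y_t,N_{t-})$. The riskless asset has price $1$, and the risky assets follow
\[
dS_t=\mathrm{diag}(S_{t-})\,(\sigma\,dY_t+\beta\,dN_t).
\]
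The investor observes the augmented filtration $\G=(\Gc_t)$ generated by $(Y,N)$. The following assumption is in force throughout.

\begin{Assumption}\label{hyp}\hfill
\begin{itemize}
\item The functions $\theta$, $b$ and $\lambda^j$ are Borel. For some $K\ge1$, we have $|\theta|\le K$ and $|b|\le K$ in Euclidean norm, and $1/K\le\lambda^j\le K$.
\item The matrices $\sigma$ and $\beta$ are constant. The rows of $\sigma$ are linearly independent, the columns of $\beta$ are linearly independent, and the entries of $\beta$ are larger than $-1$.
\end{itemize}
\end{Assumption}

\begin{Remark}
Since $S_t$ is a function of $(t,Y_t,N_t)$, the coefficients may depend on the prices. The parameter $\Theta$ may be the whole path of an exogenous process, Markov or not. A correlated factor $dF=b_0\,dt+\alpha\,dW+\Sigma\,dB$, with constant matrices and $\Sigma$ invertible, is covered by $\zeta=\Sigma^{-1}(F-\alpha Y)$ and $b=\Sigma^{-1}(b_0-\alpha\theta)$. With $d=m=1$ we obtain the partial information model of \cite{LQ}, with constant $\sigma$ and $\beta$. Full information corresponds to $n=0$ and a constant $\Theta$, all the factors being coordinates of $Y$.
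\end{Remark}

A strategy $\pi$ gives the proportions of wealth held in the risky assets. We identify it with $a=\sigma^\top\pi$, which takes values in the range $\mathsf V$ of $\sigma^\top$. Let $\kappa_j\in\mathsf V$ be such that $\sigma\kappa_j$ is the $j$th column of $\beta$. These vectors are linearly independent. The wealth, started from $1$, satisfies
\[
dX_t=X_{t-}\Big(a_t\cdot dY_t+\sum_j\kappa_j\cdot a_t\,dN^j_t\Big).
\]
Sums and conditions indexed by $j$ always refer to the names that are alive.

\begin{Definition}
The set $\Ac$ of admissible strategies consists of the $\G$-predictable processes $a$ such that $\int|a_t|^2dt<\infty$ and $1+\kappa_j\cdot a\ge0$. The subset $\Ac_b$ consists of those for which $a$ and the $(1+\kappa_j\cdot a)^{-1}$ are bounded.
\end{Definition}

We shall restart the model from arbitrary \emph{data} $z=(t,y,i,\rho)$, where $Y_t=y$, $N_t=i$ and $\rho$ is the law of $(\Theta,\zeta_t)$. We use the following notation.
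\begin{itemize}
\item $\P^z$ is the law of $(\Theta,\zeta,Y,N)$ on $[t,T]$, and $\Q^z$ is this law when $\theta=0$, $b=0$ and $\lambda^j=1$. Girsanov's theorem constructs the first from the second, and they are equivalent.
\item $\rho_s$ is the conditional law of $(\Theta,\zeta_s)$ given $\Gc_s$ under $\P^z$, and $z_s=(s,Y_s,N_s,\rho_s)$. The filtered coefficients are $\tilde\theta$ and $\tilde\lambda^j$.
\item $\rho^h$ is the law of $(\Theta,\zeta_{t+h})$ under $\Q^z$, and $G_h$ is a centered Gaussian vector in $\R^d$ with covariance $h\,\mathrm{Id}$.
\item $H$ denotes relative entropy and $I$ mutual information.
\item The positive constants $c$ and $C$ may change from line to line. They depend only on $K$, $\sigma$, $\beta$ and the exponent $\gamma<1$, $\gamma\neq0$, of the utility function.
\end{itemize}

\section{Logarithmic utility function}

We need the logarithmic problem under laws other than $\P^z$. For a vector $\ell$ of intensities and $\Lambda\ge1$, we put
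\[
|\ell|=\sum_j\ell_j,\qquad
\varphi_\Lambda(\ell)=\sum_j\Big(\ell_j\log\frac{\ell_j}{\Lambda^2}-\ell_j+\Lambda^2\Big)\ge0 .
\]

\begin{Definition}
A \emph{control} issued from $(t,y,i)$ is a process $(\Theta,\zeta,Y,N)$ as in Section 2, defined on $[t,T]$ on any filtered probability space, in which $\theta,b,\lambda$ are replaced by predictable processes $u,v,\ell$ of finite energy
\[
\Ec=\E\int_t^T\Big(\tfrac12|u|^2+\tfrac12|v|^2+\varphi_1(\ell)\Big)ds .
\]
We denote by $\nu$ the law of $(\Theta,\zeta_t)$, and by $\bar u,\bar\ell$ the predictable projections of $u,\ell$ on the filtration of $(Y,N)$.
\end{Definition}

We recall Girsanov's formula for the entropy (see \cite{Leo}). The law $\P'$ of a control satisfies
\begin{equation}\label{ent}
\Cc(\P'):=H(\P'\,|\,\P^{t,y,i,\nu})\le\E\int_t^T\psi\,ds,
\end{equation}
where
\[
\psi=\tfrac12|u-\theta|^2+\tfrac12|v-b|^2+\sum_j\Big(\ell_j\log\frac{\ell_j}{\lambda^j}-\ell_j+\lambda^j\Big).
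\]
Equality holds in the natural filtration, and the general case follows from Jensen's inequality. Conversely, every law with $\Cc(\P')<\infty$ is the law of a control. We have $H(\P'|\P^z)=H(\nu|\rho)+\Cc(\P')$. In the same way, the entropy of the law of $(Y,N)$ with respect to its law under $\Q^z$ is
$\bar\Ec=\E\int(\frac12|\bar u|^2+\varphi_1(\bar\ell))\,ds$. Assumption \ref{hyp} gives
\begin{equation}\label{rough}
\big|\psi-\tfrac12|u|^2-\tfrac12|v|^2-\varphi_1(\ell)\big|\le C(1+|u|+|v|+|\ell|).
\end{equation}

The maximal growth rate is
\[
\Gamma(u,\ell)=\max\Big\{a\cdot u-\tfrac12|a|^2+\sum_j\ell_j\log(1+\kappa_j\cdot a):\ a\in\mathsf V,\ 1+\kappa_j\cdot a\ge0\Big\}.
\]
By strong concavity, the maximizer $a=a(u,\ell)$ is unique and
\begin{equation}\label{taylor}
0\le\Gamma(u+\delta,\ell)-\Gamma(u,\ell)-a\cdot\delta\le\tfrac12|\delta|^2 .
\end{equation}
Let $x_j=1+\kappa_j\cdot a$, and let $u_{\mathsf V}$ be the orthogonal projection of $u$ on $\mathsf V$. If all the $\ell_j$ are positive, the first order condition reads
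\begin{equation}\label{foc}
a-u_{\mathsf V}=\sum_j\frac{\ell_j}{x_j}\,\kappa_j,\qquad\text{and it implies}\qquad a\cdot(a-u)\le|\ell| .
\end{equation}

The value of the logarithmic problem under the law $\P'$ of a control is
\[
\Kc(\P'):=\sup_{a\in\Ac_b}\E'[\log X_T]=\E'\int_t^T\Gamma(\bar u,\bar\ell)\,ds ,
\]
as one sees by truncating the pointwise maximizer. If the $\bar\ell_j$ are positive, the wealth $\bar X$ of the strategy $a(\bar u,\bar\ell)$ attains this value. It is the num\'eraire portfolio: $\E'[X_T/\bar X_T]\le1$ for every admissible wealth $X$ (see \cite{KK}).

\begin{Lemma}\label{growth}
For all $\Lambda\ge1$, we have
\begin{equation}\label{twosided}
-C\Lambda(\Lambda+|u|)\le\Gamma(u,\ell)-|\ell|\log\Lambda\le\varphi_\Lambda(\ell)+\tfrac12(|u|+C\Lambda)^2 .
\end{equation}
Consequently, for each $C_0$, and with $C$ depending also on $C_0$,
\begin{equation}\label{coer}
\tfrac12|u|^2+\varphi_1(\ell)-\gamma\Gamma(u,\ell)-\big((2-\gamma)\log\Lambda+C_0\big)|\ell|\ge c|u|^2-C\Lambda^2 .
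\end{equation}
\end{Lemma}

\begin{proof}
For the lower bound, take $a=\Lambda a_0$, where $a_0\in\mathsf V$ satisfies $\kappa_j\cdot a_0=1$ for all $j$. For the upper bound, use Young's inequality
$\ell_j\log(x_j/\Lambda)\le\ell_j\log(\ell_j/\Lambda^2)-\ell_j+\Lambda x_j$, and maximize over $a$. Up to $O(\Lambda^2)$, the left-hand side of \eqref{coer} equals
\[
\tfrac12|u|^2+\varphi_\Lambda(\ell)-\gamma(\Gamma-|\ell|\log\Lambda)-C_0|\ell| .
\]
We apply the upper bound if $0<\gamma<1$ and the lower bound if $\gamma<0$. It remains to note that $C_0|\ell|\le(1-\gamma^+)\varphi_\Lambda(\ell)+C\Lambda^2$.
\end{proof}

\section{Power utility}

The investor now maximizes the expectation of $X_T^\gamma/\gamma$. We let $V(z)$ be the supremum over $\Ac$ of $\E^z[X_T^\gamma]$ if $\gamma>0$, and the infimum if $\gamma<0$. We put $w=\log V$. As in \cite{LQ}, $J_s$ is the corresponding conditional value given $\Gc_s$, for unit wealth at time $s$, and $J^k_s$ is this value under the constraint $|\pi|\le k$.

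\subsection{Representation of the value function}

The next proposition gathers standard consequences of duality and dynamic programming. We write $e_j$ for the $j$th unit vector.

\begin{Proposition}\label{dp}
The following properties hold for all data $z$.
\begin{enumerate}
\item[(i)] There is a unique optimal strategy $\hat a=\sigma^\top\hat\pi$, and its wealth $\hat X$ is positive. The probability $\P^*=\P^{*,z}$ with density $\hat X_T^\gamma/V(z)$ has finite entropy with respect to $\P^z$. Viewed as a control in its natural filtration, it satisfies $\hat a=a(\bar u,\bar\ell)$.
\item[(ii)] The function $V$ is Borel and is unchanged if $\Ac$ is replaced by $\Ac_b$. For each $\G$-stopping time $s$, we have $J_s=V(z_s)$. Under $\P^*$, the path after $s$ has conditional law $\P^{*,z_s}$ given $\Gc_s$. It is independent of the past given $\Gc_s$ and $(\Theta,\zeta_s)$.
\item[(iii)] The process $\log J$ is the sum of an absolutely continuous process, of jumps at the default times, and of an integral $\int Z\cdot dY$. Almost everywhere,
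\[
\bar u=\tilde\theta+Z+\gamma\hat a,\qquad
\bar\ell_j\le K^3\,\frac{V(s,Y_s,N_s+e_j,\rho_s)}{V(z_s)}\,(1+\kappa_j\cdot\hat a)^\gamma .
\]
\end{enumerate}
\end{Proposition}

\noindent Appendix \ref{appA} contains the proof. For the law of a control, we define the payoff
\[
\Pi(\P')=\gamma\Kc(\P')-\Cc(\P').
\]

\begin{Proposition}\label{var}
We have
\begin{equation}\label{varf}
w(z)=\max_{\P'}\big\{\Pi(\P')-H(\nu|\rho)\big\},
\end{equation}
where the maximum is over the controls issued from $(t,y,i)$ and is attained at $\P^*$. Moreover,
\begin{equation}\label{global}
|w(z)|+\E^*\int_t^T(|u|^2+|v|^2)\,ds\le C(T-t).
\end{equation}
\end{Proposition}

\begin{proof}
For $a\in\Ac_b$, the entropy inequality gives $\log\E^z[X_T^\gamma]\ge\gamma\E'[\log X_T]-H(\P'|\P^z)$. Optimizing over $a$ gives one inequality in \eqref{varf}, for either sign of $\gamma$. At $\P^*$ we have $\Kc(\P^*)=\E^*[\log\hat X_T]$ and $H(\P^*|\P^z)=\gamma\Kc(\P^*)-w(z)$, so equality holds.

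The choice $\P'=\P^z$ gives $w(z)\ge-C(T-t)$. Since $\Gamma\ge0$, we also obtain $\Pi\le-c\,\Ec+C(T-t)$ from \eqref{rough}, \eqref{twosided} with $\Lambda=1$, and Jensen's inequality. These two estimates give \eqref{global}.
\end{proof}

The following lemma bounds the cost of forgetting a random variable. Its first step is the argument of \cite{BC}.

\begin{Lemma}\label{mix}
Let $\omega$ be a random variable. Let $(\P_\omega)$ be a measurable family of laws of controls issued from the same $(t,y,i)$, with $\E[\Cc(\P_\omega)]<\infty$. Assume that the laws of $(Y,N)$ are equivalent to the reference law. If $\bar\P$ is the mixture of the $\P_\omega$, then
\[
\E[\Pi(\P_\omega)]\le\Pi(\bar\P)+\gamma^+I\big(\omega;(\Theta,\zeta_t)\big).
\]
\end{Lemma}

\begin{proof}
Let $I_0=I(\omega;(\Theta,\zeta_t))$, and let $I_1$ be the mutual information between $\omega$ and the path, given $(\Theta,\zeta_t)$. Let $\bar X$ be the num\'eraire portfolio under $\bar\P$. For any strategy in $\Ac_b$, the entropy inequality gives $\E_\omega[\log(X_T/\bar X_T)]\le H(\P_\omega|\bar\P)$. Hence
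\[
\Kc(\bar\P)\le\E[\Kc(\P_\omega)]\le\Kc(\bar\P)+I_0+I_1 .
\]
By the chain rule, $\E[\Cc(\P_\omega)]=\Cc(\bar\P)+I_1$. The result follows because $\gamma<1$.
\end{proof}

\subsection{Optimization over bounded strategies}

We can now state the main result.

\begin{Theorem}\label{main}
Let $\gamma<1$, $\gamma\ne0$, and let Assumption \ref{hyp} hold. There is a constant $C$, depending only on $(\gamma,K,\sigma,\beta)$, such that
\[
|\hat\pi_t|\le C\log^2(e+T-t),\qquad dt\otimes d\P\text{-a.e.}
\]
If $\theta$, $b$ and $\lambda$ do not depend on $(\zeta,Y)$, then $|\hat\pi_t|\le C$.
\end{Theorem}

\noindent The proof occupies Appendix \ref{appB}. The constant involves neither $n$, nor the space and the law of $\Theta$, nor any modulus of continuity of the coefficients.

\begin{Corollary}
Under the same assumptions, $J^k=J$ for every $k\ge C\log^2(e+T)$.
\end{Corollary}

\begin{proof}
The strategy $\hat\pi$ is optimal from every date and satisfies the constraint.
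\end{proof}

\begin{Remark}
Take $d=m=1$ and $0<\gamma<1$. The corollary says that the minimal solution of the BSDE of \cite{LQ} is the unique square integrable solution of one of the Lipschitz BSDEs of that paper. No limit in $k$ is needed to obtain the value function or the optimal strategy.
\end{Remark}

\section{The full information case}

The growth allowed by Theorem \ref{main} already occurs when nothing is hidden.

\begin{Theorem}\label{sharp}
Consider one asset and one default, with any jump size $\beta>-1$, $\beta\neq0$, and without hidden variables. Take $d=1$ and $\sigma=1$ if $0<\gamma<1$. Take $d=2$ and $\sigma=(1,0)$ if $\gamma<0$. There is $c>0$ such that, for every large $T$, some coefficients satisfying Assumption \ref{hyp} with $K=2$ give
\[
\|\hat\pi\|_{L^\infty(dt\otimes d\P)}\ge c\log^2T .
\]
\end{Theorem}

\noindent This theorem is proved in Appendix \ref{appC}.

\begin{Remark}
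The noise $B$ cannot be removed from \eqref{model}. Take $d=m=1$, $\sigma=1$, $\lambda=1$, $T=2$, $\zeta_0=0$ and
\[
d\zeta_t=\1_{\{t\le1\}}\tanh(Y_t)\,dt,\qquad\theta=\1_{\{t>1,\ \zeta_t>0\}} .
\]
Condition on $\Gc_{1/2}$, on the event that the default has occurred and $|\zeta_{1/2}|<1/4$. The market is then complete, and both signs of $\zeta_1$ are possible. The optimal wealth $\hat X_1$ is proportional to $J_1^{1/(1-\gamma)}$, so it takes exactly two values. On $[1/2,1]$, $\hat X$ is thus a bounded continuous martingale whose quadratic variation is the exit time of a Brownian motion from an interval. This time is unbounded, and therefore so is $\hat\pi$.
\end{Remark}

\appendix
\begin{center}{\Large\textbf{Appendix}}\end{center}

\section{Proof of Proposition \ref{dp}}\label{appA}

(i) Giving $Y$ the drift $-\sum_j\kappa_j$, and each name the intensity $1$, defines an equivalent martingale measure. Its density has moments of all real orders, so $V$ is finite by H\"older's inequality. By Theorem 2.2 of \cite{KS}, there is a unique optimal wealth $\hat X$, it is positive, and
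$\E^z[\hat X_T^{\gamma-1}X_T]\le\E^z[\hat X_T^\gamma]$ for every admissible $X$. Thus $\hat X$ is the num\'eraire portfolio under $\P^*$.

If $\gamma>0$, the density of $\P^*$ has a moment of order larger than $1$, since the value is finite for every exponent in $(\gamma,1)$. If $\gamma<0$, then $\E^*[\log\hat X_T]\ge0$, so that $H(\P^*|\P^z)\le-w(z)$. In both cases $\P^*$ is the law of a control. Uniqueness of the num\'eraire portfolio gives $\hat a=a(\bar u,\bar\ell)$.

(ii) Let $a'$ be the strategy with wealth $X'=(1-\epsilon)\hat X+\epsilon$. Replace $a'$ by $0$ wherever $|a'|>k$ or some $1+\kappa_j\cdot a'$ is below $1/k$. The resulting wealths $X^k$ converge to $X'$ uniformly in probability. Stop trading when $X^k/X'$ leaves $[1/2,2]$. At a default, either this ratio or $X^k$ itself does not jump, so the stopped wealth stays above $\epsilon/2$. We apply Fatou's lemma if $\gamma>0$ and bounded convergence if $\gamma<0$, and then let $\epsilon\to0$. This shows that $\Ac_b$ gives the same value as $\Ac$.

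Write the strategies as functionals of the observed increments. For fixed bounds, they form a separable set for convergence in measure under the reference law, and $\E^z[X_T^\gamma]$ is continuous on this set. Hence $V$ is the supremum or the infimum of countably many Borel functions, and almost optimal strategies can be selected measurably in $z$.

Under $\P^z$, the path after $s$ has conditional law $\P^{z_s}$ given $\Gc_s$. Conditioning a strategy gives one inequality between $J_s$ and $V(z_s)$, and the selection gives the other. By uniqueness, $\hat X_T/\hat X_s$ is the optimal wealth for $z_s$. The assertions on $\P^*$ follow from the Markov property of \eqref{model}, because the density of $\P^*$ depends only on the observed path.

(iii) The $\G$-density process of $\P^*$ is $\hat X^\gamma J/V(z)$. Martingales of $\G$ are represented by means of $Y$ and $N$, since $\P^z$ is equivalent to $\Q^z$. It\^o's formula and Girsanov's theorem give the form of $\log J$, the formula for $\bar u$, and
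$\bar\ell_j=\tilde\lambda^je^{U^j}(1+\kappa_j\cdot\hat a)^\gamma$, where $U^j$ is the jump of $\log J$ at the default of $j$. At this default the filter is multiplied by $\lambda^j/\tilde\lambda^j\le K^2$. Moreover, $\rho'\le K^2\rho$ implies $V(\cdot,\rho')\le K^2V(\cdot,\rho)$. The bound on $\bar\ell_j$ follows from (ii), applied at fixed times and at the default time. \qed

\section{Proof of Theorem \ref{main}}\label{appB}

By Proposition \ref{dp}(ii) and a translation of time, it suffices to take $T\ge e$, to put
\[
\Lambda=\log^2T,
\]
and to prove that $|\hat a|\le C\Lambda$ for all data. Below, $u,v,\ell$ and $\nu$ refer to $\P^*$. We put $p=u-\gamma\hat a$, and all time integrals are stopped at $T$.

We argue by induction on $m'=0,\dots,m$. In the following definitions, the suprema are taken over all data with at most $m'$ names alive. They are also taken over \emph{all models} satisfying Assumption \ref{hyp} with the given $K,\sigma,\beta,T$:
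\begin{align*}
A(h)&=\sup\ \E^*\int_t^{t+h}(|u|^2+|v|^2)\,ds,\\
\eps(h)&=h+\sup\ \E^*\int_t^{t+h}(|u|+|v|+|\ell|)\,ds,\\
M(h)&=\frac1h\,\sup\bigg\{\Big|\E^*\int_t^{t+h}p\,ds\Big|+\Big\|\E^*\Big[\int_t^{t+h}v\,ds\,\Big|\,\Theta,\zeta_t\Big]\Big\|_{L^2(\P^*)}\bigg\}.
\end{align*}
The function $A$ is bounded by $CT$, by \eqref{global}, and it is subadditive, by Proposition \ref{dp}(ii). There are at most $m$ defaults, and $|\hat a|^2\le|\bar u|^2+2|\bar\ell|$ by \eqref{foc}. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{start}
\eps(h)\le h+C\sqrt{hA(h)}+m,\qquad\text{and}\qquad M(h)\le C\ \text{ for }h\ge T .
\end{equation}
The statements proved by induction are
\begin{gather}
w(t,y,i+e_j,\rho)\le w(t,y,i,\rho)+(2-\gamma)\log\Lambda+C,\label{ratio}\\
|\bar\ell|\le C\Lambda(\Lambda+|\bar u|),\label{intens}\\
A(\Lambda^{-2})\le C .\label{unit}
\end{gather}
For $m'=0$ the first two are void. For $m'\geq 1$ we assume all three at level $m'-1$.

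\subsection{The effect of a default}

We first prove \eqref{ratio}. Take the optimal control for $(t,y,i+e_j,\rho)$. Restore the name $j$, and let it default at an independent time $\tau$, with $\tau-t$ exponential of rate $\Lambda^2$. This gives a control issued from $(t,y,i)$. Its other characteristics, and their projections, are unchanged, and the payoff changes only before $\tau$.

By the induction hypothesis \eqref{intens}, the intensities of the other names satisfy
\[
\varphi_\Lambda(\bar\ell)\le\sum_{j'}(\bar\ell_{j'}-\Lambda^2)^2/\Lambda^2\le C(\Lambda^2+|\bar u|^2).
\]
Hence, by \eqref{twosided}, $\Gamma$ increases before $\tau$ by $\Lambda^2\log\Lambda+O(\Lambda^2+|\bar u|^2)$. By \eqref{rough}, $\psi$ increases by $2\Lambda^2\log\Lambda+O(\Lambda^2+|u|+|v|+|\ell|)$. Cutting time into intervals of length $\Lambda^{-2}$, the induction hypothesis \eqref{unit} gives
\[
\E\int_t^\tau(\Lambda^2+|u|^2+|v|^2+|\ell|)\,ds\le1+C\sum_{k\ge0}e^{-k}+m .
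\]
The payoff thus decreases by at most $(2-\gamma)\log\Lambda+C$, and \eqref{varf} gives \eqref{ratio}.

Next, let $x_j=1+\kappa_j\cdot\hat a$. Proposition \ref{dp}(iii) and \eqref{ratio} give $\bar\ell_j\le C\Lambda^2(x_j/\Lambda)^\gamma$, which is at most $C\Lambda x_j$ when $x_j>\Lambda$. When $x_j\le\Lambda$, we use instead \eqref{foc} and the linear independence of the $\kappa_j$, which give $\bar\ell_j\le Cx_j(|\hat a|+|\bar u|)$. In all cases,
\[
\hat a\cdot(\hat a-\bar u)\le|\bar\ell|\le C\Lambda(1+|\hat a|+|\bar u|).
\]
It follows that $|\hat a|\le C(\Lambda+|\bar u|)$, which proves \eqref{intens}. Substituting $\bar u=\tilde\theta+Z+\gamma\hat a$ in the same inequality, and using $\gamma<1$, we also get
\begin{equation}\label{aZ}
|\hat a|\le C(\Lambda+|Z|).
\end{equation}
It remains to prove \eqref{unit} and to bound $Z$.

\subsection{Moving the paths}

\begin{Lemma}\label{steer}
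Let $\delta\in\R^d$, and let $\chi$ be a Lipschitz function on $[t,\infty)$ which vanishes after $t+r$. Let $D$ be a square integrable vector in $\R^n$, conditionally independent of the path given $(\Theta,\zeta_t)$. The law $\P'$ of $(\Theta,\zeta+\chi D,Y+\chi\delta,N)$ under $\P^*$ satisfies
\[
\Pi(\P')\ge\Pi(\P^*)-\E^*\!\int\chi'(\delta\cdot p+D\cdot v)\,ds-C(|\delta|^2+\|D\|_2^2)\int\chi'^2ds-C\eps(r).
\]
\end{Lemma}

\begin{proof}
In the filtration enlarged by $D$, the new process is a control with characteristics $(u+\chi'\delta,v+\chi'D,\ell)$. Its observation filtration is unchanged, because $\chi\delta$ is deterministic. By \eqref{taylor}, $\Kc$ therefore changes by $\E^*\int\chi'\delta\cdot\hat a\,ds$, up to $\frac12|\delta|^2\int\chi'^2ds$.

We bound $\Cc(\P')$ by \eqref{ent}. The integrand $\psi$ is unchanged after $t+r$. Before $t+r$, we apply \eqref{rough} to both controls and expand the squares. The additional term $|\chi'|(|\delta|+|D|)$ is at most $1+\chi'^2(|\delta|^2+|D|^2)$.
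\end{proof}

We use two choices of $\chi$. First let $\chi(t)=0$, with $\chi'=1$ on $(t,t+r)$ and $\chi'=-1$ on $(t+r,t+2r)$. The initial data are unchanged, so $\Pi(\P')\le\Pi(\P^*)$. Optimizing over $\delta$ and over the functions $D$ of $(\Theta,\zeta_t)$, we obtain
\[
\Big|\E^*\int\chi'p\,ds\Big|+\Big\|\E^*\Big[\int\chi'v\,ds\,\Big|\,\Theta,\zeta_t\Big]\Big\|_2\le C\sqrt{r\eps(2r)} .
\]
Since $\1_{(t,t+r)}=\frac12\1_{(t,t+2r)}+\frac12\chi'$, this gives
\begin{equation}\label{dyadic}
M(r)\le M(2r)+C\sqrt{\eps(2r)/r}.
\end{equation}
The coefficient of $M(2r)$ is exactly $1$. This is the source of the logarithmic bound.

Next let $\chi$ decrease linearly from $1$ to $0$ on $[t,t+r]$. The starting point is moved by $(\delta,D)$, and
\begin{equation}\label{move}
\Pi(\P')\ge\Pi(\P^*)-M(r)(|\delta|+\|D\|_2)-C\,\frac{|\delta|^2+\|D\|_2^2}{r}-C\eps(r).
\end{equation}
Put $\Delta(h,r)=\sqrt h\,M(r)+h/r+\eps(r)$. Taking $D=0$, and cutting $\delta$ into steps of length at most $\sqrt h$, we find
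\begin{equation}\label{modulus}
|w(t,y+\delta,i,\rho)-w(t,y,i,\rho)|\le C\Delta(h,r)\big(1+|\delta|/\sqrt h\big).
\end{equation}

\subsection{Freezing the coefficients}

\begin{Lemma}\label{freeze}
Let $s=t+h\le T$ and $f=w(s,\cdot,i,\rho^h)$. Then
\begin{align}
w(z)&\ge\E[f(y+G_h)]-C\eps(h),\label{low}\\
w(z)&\le c\log\E\big[e^{f(y+G_h)/c}\big]+C\Lambda^2h+C\eps(h).\label{up}
\end{align}
\end{Lemma}

\begin{proof}
Consider the model in which $\theta=0$, $b=0$ and $\lambda^j=1$ on $[t,s]$, the later coefficients being unchanged. It satisfies Assumption \ref{hyp}. Let $w^\circ$ be its logarithmic value at $z$. We use the optimal control of each model in the other one. By \eqref{rough} and \eqref{varf}, this gives $|w(z)-w^\circ|\le C\eps(h)$. In the new model the filter at time $s$ is $\rho^h$. Hence $e^{w^\circ}$ is the optimal value of
\[
\E\big[X_s^\gamma\exp w(s,Y_s,N_s,\rho^h)\big].
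\]

For \eqref{low}, we restrict this expectation to the event that no default occurs in $[t,s]$, whose probability is at least $e^{-mh}$. Given this event, $Y$ is a Brownian motion and $X$ is a nonnegative local martingale, so the expectation of $\log X_s$ is nonpositive. We apply Jensen's inequality, with the null strategy if $\gamma>0$ and with the optimal strategy if $\gamma<0$.

For \eqref{up}, we compute the entropy on $\Gc_s$ of the optimal law of the new model. This gives
\[
w^\circ=\E^*\int_t^s\Big(\gamma\Gamma(\bar u,\bar\ell)-\tfrac12|\bar u|^2-\varphi_1(\bar\ell)\Big)+\E^*[w(s,Y_s,N_s,\rho^h)].
\]
The expected number of defaults in $[t,s]$ is $\E^*\int_t^s|\bar\ell|$. By \eqref{ratio} and \eqref{coer},
\[
w^\circ\le C\Lambda^2h+\E^*[f(Y_s)]-\frac c2\,\E^*\int_t^s|\bar u|^2 .
\]
The entropy of the law of $Y_s$ with respect to that of $y+G_h$ is at most $\frac12\E^*\int_t^s|\bar u|^2$. The entropy inequality now gives \eqref{up}.
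\end{proof}

\subsection{The energy estimate}

\begin{Lemma}\label{energy}
There is a constant $r_0\ge1$, depending only on $(\gamma,K,\sigma,\beta)$, such that for $r\ge r_0h$,
\[
A(h)\le C\Big(\Lambda^2h+\min\big(1,\sqrt{\eps(h)}\big)+\Delta(h,r)+hM(r)^2\Big).
\]
\end{Lemma}

\begin{proof}
Fix $z$. Since the right-hand side increases with $h$, we may assume that $s=t+h\le T$. In this proof, $\Ec$, $\bar\Ec$ and $\Kc$ denote the integrals over $[t,s]$ only. By Propositions \ref{dp}(ii) and \ref{var}, and by \eqref{rough},
\begin{equation}\label{e1}
w(z)\le\gamma\Kc-\Ec+C\eps(h)-H(\nu|\rho)+\E^*[\Pi(\P^{*,z_s})].
\end{equation}

\emph{Moving the paths.} We condition on the observed path $\omega$ up to time $s$. We then apply \eqref{move} from time $s$, with
\[
\delta=y-Y_s,\qquad D=-\int_t^sv .
\]
The required conditional independence is given by Proposition \ref{dp}(ii). Let $\P_\omega$ be the resulting law. It is issued from $(s,y,N_s)$. Since $\E^*[|\delta|^2+|D|^2]\le Ch(1+A(h))$, we have
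\begin{equation}\label{e2}
\E^*[\Pi(\P^{*,z_s})]\le\E^*[\Pi(\P_\omega)]+CR,
\end{equation}
where
\[
R=M(r)\sqrt{h(1+A(h))}+\frac hr(1+A(h))+\eps(r).
\]

\emph{Forgetting the observations.} The new initial state is $\xi=(\Theta,\zeta_t+B^*_s)$, where $B^*=\zeta-\zeta_t-\int_t^\cdot v$ is a Brownian motion under $\P^*$. Its law is $\nu^h$, and $H(\nu^h|\rho^h)\le H(\nu|\rho)$. For each value of $N_s$, we apply Lemma \ref{mix}, and then \eqref{varf} with prior $\rho^h$. Averaging over $N_s$ gives
\begin{equation}\label{e3}
\E^*[\Pi(\P_\omega)]\le\E^*[w(s,y,N_s,\rho^h)]+H(\nu|\rho)+I(\xi;N_s)+\gamma^+I(\xi;\omega).
\end{equation}

We estimate the two informations. The variable $N_s$ takes at most $2^m$ values, and it differs from $i$ with probability at most $\eps(h)$. Its entropy, and hence $I(\xi;N_s)$, is at most $C\min(1,\sqrt{\eps(h)})$. Next, $(\Theta,\zeta_t+B^*,Y,N)$ is a control on $[t,s]$ with energy at most $\Ec$. Its entropy with respect to the product law $\Q^{t,y,i,\nu}$ is therefore at most $\Ec$. This entropy equals $\bar\Ec$ plus the mutual information between its hidden and observed parts. Consequently,
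\[
I(\xi;\omega)\le\Ec-\bar\Ec .
\]

\emph{Conclusion.} By \eqref{ratio}, \eqref{modulus} and \eqref{low},
\[
\E^*[w(s,y,N_s,\rho^h)]-w(z)\le\big((2-\gamma)\log\Lambda+C\big)\,\E^*\!\int_t^s|\bar\ell|+C\Delta(h,r).
\]
Combining this with \eqref{e1}, \eqref{e2} and \eqref{e3}, we obtain
\begin{multline*}
(1-\gamma^+)(\Ec-\bar\Ec)+\Big\{\bar\Ec-\gamma\Kc-\big((2-\gamma)\log\Lambda+C\big)\,\E^*\!\int_t^s|\bar\ell|\Big\}\\
\le CR+C\min\big(1,\sqrt{\eps(h)}\big).
\end{multline*}
Jensen's inequality gives $\Ec-\bar\Ec\ge\frac12\E^*\int_t^s(|u-\bar u|^2+|v|^2)$. By \eqref{coer}, the term in braces is at least $c\,\E^*\int_t^s|\bar u|^2-C\Lambda^2h$. Taking the supremum, we arrive at
\[
A(h)\le C\Big(\Lambda^2h+R+\min\big(1,\sqrt{\eps(h)}\big)\Big).
\]
Since $A(h)$ is finite, its occurrences in $R$ can be absorbed, by Young's inequality and by taking $r_0$ large.
\end{proof}

\subsection{Long intervals}

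Put $A_1=1+A(1)$. For $r\ge1$, subadditivity and \eqref{start} give $\eps(r)\le Cr\sqrt{A_1}$. We iterate \eqref{dyadic} until the length exceeds $T$, which takes at most $C\log T$ steps. This yields
\[
M(r)\le C(\log T)\,A_1^{1/4},\qquad r\ge1 .
\]
Lemma \ref{energy}, with $h=1$ and $r=r_0$, now gives $A_1\le C(\Lambda^2+\Lambda\sqrt{A_1})$. Thus $A_1\le C\Lambda^2$, and $M(r)\le C\Lambda$ for $r\ge1$.

For $\Lambda^{-2}\le r\le2$, we deduce from \eqref{start} that $\eps(r)\le C\Lambda\sqrt r$. Another iteration of \eqref{dyadic} gives
\[
M(r)\le C\Lambda+C\Lambda^{1/2}r^{-1/4}\le C\Lambda,\qquad\Lambda^{-2}\le r\le1 .
\]
Lemma \ref{energy}, with $r=\Lambda^{-2}$ and $h=r/r_0$, gives $A(h)\le C$. By subadditivity, \eqref{unit} holds. This completes the induction, and from now on $m'=m$.

\subsection{Short intervals}

Write $\eta=\Lambda^2h$, and suppose that $\eta\le1$. By \eqref{intens} and \eqref{unit},
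\begin{equation}\label{epsfine}
\eps(h)\le C\big(\eta+\sqrt{\eta A(h)}\big)\le C\eta^{1/2}.
\end{equation}
The same bound holds for $\eps(2h)$, so \eqref{dyadic} gives $M(h)\le C\Lambda\eta^{-1/4}$. With $r=\Lambda^{-2}\eta^{2/3}$, it follows that
\[
\Delta(h,r)\le C\eta^{1/3},\qquad hM(r)^2\le C\eta^{2/3}.
\]
For small $\eta$ we have $r\ge r_0h$, and Lemma \ref{energy} gives $A(h)\le C\eta^{1/4}$. For the other values of $\eta$, this bound follows from \eqref{unit}. Returning to \eqref{epsfine}, we obtain
\[
\eps(h)\le C\eta^{5/8}.
\]

By \eqref{modulus}, the function $f$ of Lemma \ref{freeze} satisfies $|f(y+\delta)-f(y)|\le C\eta^{1/3}(1+|\delta|/\sqrt h)$. The inequality $e^x\le1+x+x^2e^{|x|}$ then shows that the first term on the right of \eqref{up} is at most $\E[f(y+G_h)]+C\eta^{2/3}$. Therefore
\begin{equation}\label{flat}
\big|w(t,y,i,\rho)-\E[w(t+h,y+G_h,i,\rho^h)]\big|\le C(\Lambda^2h)^{5/8},\qquad h\le\Lambda^{-2}.
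\end{equation}
If we put $w=0$ after $T$, this remains true for $t+h>T$, by \eqref{global}.

Because the exponent in \eqref{flat} exceeds $1/2$, the function $w$ is Lipschitz in $y$. To see this, let $h_k=2^{-k}\Lambda^{-2}$ and
\[
f_k(y)=\E[w(t+h_k,y+G_{h_k},i,\rho^{h_k})].
\]
By \eqref{flat} at time $t+h_{k+1}$, the difference $f_{k+1}-f_k$ is the convolution of the law of $G_{h_{k+1}}$ with a function bounded by $C2^{-5k/8}$. Its gradient is thus at most
\[
C2^{-5k/8}h_{k+1}^{-1/2}\le C\Lambda2^{-k/8}.
\]
Similarly, \eqref{modulus} gives $|\nabla f_0|\le C\Lambda$. Finally, $f_k$ converges to $w(t,\cdot,i,\rho)$, by \eqref{flat}. Summing over $k$, we conclude that
\begin{equation}\label{lip}
|w(t,y,i,\rho)-w(t,y',i,\rho)|\le C\Lambda|y-y'| .
\end{equation}

\subsection{End of the proof}

The process $Z$ also contains the effect of the observations on the filter, which we now estimate. Let $s=t+h\le T$ with $h\le\Lambda^{-2}$. Let $L$ be the density of $\P^z$ with respect to $\Q^z$ on the full path up to $s$, and let $\tilde L$ be the density on $\Gc_s$. Let $\nu_s$ be the conditional law of $(\Theta,\zeta_s)$ given $\Gc_s$ under $\P^*$.

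Consider the conditional laws of the hidden path on $[t,s]$, given $\Gc_s$. The density of its law under $\P^*$ with respect to its law under $\P^z$ depends only on $(\Theta,\zeta_s)$. The corresponding entropy is thus $H(\nu_s|\rho_s)$. The density of its law under $\P^z$ with respect to its law under $\Q^z$ is $L/\tilde L$. Since entropy decreases when we pass to a marginal,
\[
H(\nu_s|\rho^h)\le H(\nu_s|\rho_s)+\E^*[\log(L/\tilde L)\,|\,\Gc_s].
\]
Using $\P^{*,z_s}$ in \eqref{varf} with the prior $\rho^h$, we deduce that
\[
w(z_s)\le w(s,Y_s,N_s,\rho^h)+\E^*[\log(L/\tilde L)\,|\,\Gc_s].
\]

The densities $L$ and $\tilde L$ are stochastic exponentials with coefficients bounded as in Assumption \ref{hyp}. Hence
\[
\E^*|\log L|+\E^*|\log\tilde L|\le C(\sqrt h+\eps(h))\le C\Lambda\sqrt h .
\]
Moreover, $\E^*|Y_s-y|\le C\sqrt h$ by \eqref{unit}. Together with \eqref{low} and \eqref{lip}, this gives
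\[
\E^*\big[(w(z_s)-w(z))^+\1_{\{N_s=i\}}\big]\le C\Lambda\sqrt h .
\]
This holds for all data. By Proposition \ref{dp}(ii), at every date $t<T$ of a given model and for small $h$,
\begin{equation}\label{incr}
\E^*\big[(\log J_{t+h}-\log J_t)^+\1_{\{N_{t+h}=N_t\}}\,\big|\,\Gc_t\big]\le C\Lambda\sqrt h .
\end{equation}

Let $W^*=Y-\int\bar u\,ds$, which is a $\G$-Brownian motion under $\P^*$. By Lebesgue's differentiation theorem, for almost every $t$,
\[
h^{-1/2}\big(\log J_{t+h}-\log J_t-Z_t\cdot(W^*_{t+h}-W^*_t)\big)\longrightarrow0
\]
in probability as $h\to0$. The indicator in \eqref{incr} tends to $1$. We integrate \eqref{incr} over an arbitrary event of $\Gc_t$ and apply Fatou's lemma for convergence in law. This gives $|Z_t|/\sqrt{2\pi}\le C\Lambda$. By \eqref{aZ}, $|\hat a|\le C\Lambda$, which is the first assertion.

For the second assertion, we take $\Lambda=1$, and we restrict the suprema to models whose coefficients do not depend on $(\zeta,Y)$. This class is stable under freezing. A constant translation of the paths by $(\delta,D)$ now does not decrease $\Pi$, and we use it in place of \eqref{move}. Thus $w$ does not depend on $y$, so that \eqref{lip} is trivial. The proof of Lemma \ref{energy} gives $A(1)\le C(1+\eps(1))$. With \eqref{start}, this proves \eqref{unit}. The proofs of \eqref{ratio}, \eqref{intens}, \eqref{aZ}, \eqref{low}, \eqref{epsfine} and \eqref{incr} are unchanged, and they give $|\hat a|\le C$. \qed

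\section{Proof of Theorem \ref{sharp}}\label{appC}

We begin with a deterministic estimate. Given $\alpha,\alpha_0>0$, let
\[
\Lc(v,\iota)=-\tfrac12(v-\alpha\iota)^2+\alpha_0\iota,\qquad v\in\R,\quad\iota\in\{0,1\}.
\]
Choose $\epsilon>0$ with $8\epsilon\le\alpha$ and $48\epsilon^2\le\alpha_0$. Put
\[
p(t)=\epsilon\log^2(T/t),\qquad g(t)=\int_1^t(\alpha+p(s))\,ds,\qquad R=T^{2/3}.
\]

\begin{Lemma}\label{det}
Let $x$ be Lipschitz on $[1,T]$, with $x(1)=0$. Let $\iota$ be a measurable function with values in $\{0,1\}$ which vanishes on $\{x<g-2R\}$. Then
\[
\int_1^T\big(\Lc(x',\iota)-\Lc(g',1)\big)dt\le2Rp(1)-\frac{\alpha_0}2\,\mathrm{Leb}\{x<g-2R\}.
\]
\end{Lemma}

\begin{proof}
Let $\phi=x-g+2R$. For either value of $\iota$, the integrand is at most $-p\phi'$. Since $p$ decreases to $p(T)=0$, the integral over $\{\phi\ge0\}$ is at most $-\int p\,d\phi^+\le2Rp(1)$.

Now let $(s_1,s_2)$ be a component of $\{\phi<0\}$. There $\iota=0$, and the integrand equals
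\[
-g'\phi'-\tfrac12\phi'^2-\alpha p-\tfrac12\alpha^2-\alpha_0 .
\]
If $\phi(s_2)=0$, the integral of $\phi'$ vanishes, and we may replace $g'$ by $p-p(s_2)$. The integral over $(s_1,s_2)$ is then at most that of
\[
\tfrac12(p-p(s_2))^2-\alpha p(s_2)-\alpha_0 .
\]
This bound also holds if $s_2=T$, because the integrand is at most $\frac12p^2-\alpha_0$.

The function $\frac12(p-p(s_2))^2$ decreases on $(0,s_2)$. Its mean over $(s_1,s_2)$ is therefore at most its mean over $(0,s_2)$. With $l=\log(T/s_2)$, the latter is
\[
\frac{\epsilon^2}2\int_0^\infty(2lr+r^2)^2e^{-r}dr\le\epsilon^2(8l^2+24)\le\alpha p(s_2)+\frac{\alpha_0}2 .
\]
Summing over the components proves the lemma.
\end{proof}

We now construct the model. We take $\lambda=1$, and $\theta=0$ before time $1$. With positive probability, the default occurs before time $1$ and $|Y_1|\le1$. By Proposition \ref{dp}(ii), it suffices to treat the problem started from such data. Then $\hat\pi=u^1$. With $q=1/(1-\gamma)$, the contribution of the first coordinate to the integrand of $\Pi$ is
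\[
\frac\gamma2(u^1)^2-\frac12(u^1-\theta^1)^2=-\frac1{2q}(u^1-q\theta^1)^2+\frac{q-1}2(\theta^1)^2 .
\]

If $0<\gamma<1$, let $\iota=\1_{\{Y\ge g-R\}}$, $\theta=\iota$ and $v=u^1$. The integrand is $\Lc(v,\iota)/q$, with $\alpha=q$ and $\alpha_0=q(q-1)/2$.

If $\gamma<0$, let $\iota=\1_{\{Y^1+Y^2\ge g-R\}}$, $\theta^1=1-\iota$, $\theta^2=\iota-q\theta^1$ and $v=u^1+u^2$. The second coordinate contributes $-\frac12(u^2-\theta^2)^2$. Changing $(u^1,u^2)$ while keeping their sum does not change $\iota$. The optimal control therefore uses the best splitting of $v$, namely
\[
u^1=q\theta^1+\frac q{1+q}(v-\iota).
\]
With this splitting, the integrand is a constant plus $\Lc(v,\iota)/(1+q)$, with $\alpha=1$ and $\alpha_0=(1-q^2)/2$.

In both cases, the optimal $v$ maximizes $\E\int_1^T\Lc(v,\iota)\,dt$ and satisfies $|v|\le C(1+|\hat\pi|)$. The state which defines $\iota$ is the sum of $x=\int_1^\cdot v\,dt$, a constant of size at most $2$, and a multiple of a Brownian motion. Outside an event of probability at most $C\exp(-cT^{1/3})$, it stays within $R$ of $x$. The control $v=g'$ thus has payoff at least $\int_1^T\Lc(g',1)\,dt-o(1)$ as $T\to\infty$.

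Suppose that the optimal control satisfies $|v|\le(\epsilon/50)\log^2T$. For large $T$ and $t\in[T^{3/4},2T^{3/4}]$, we have $g(t)\ge(t-1)(\epsilon/25)\log^2T$, and hence $x(t)<g(t)-2R$. By Lemma \ref{det}, the payoff is at most
\[
\int_1^T\Lc(g',1)\,dt+2\epsilon T^{2/3}\log^2T-\frac{\alpha_0}2T^{3/4}+o(1).
\]
For large $T$, this contradicts optimality. Therefore $\|v\|_\infty>(\epsilon/50)\log^2T$, and the theorem follows. \qed

\end{document}
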